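# Global Convergence of Jacobi Methods for Matrix Triangularization Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Jacobi methods triangularize a matrix, or a set of matrices, by a sequence of plane rotations. They have been applied to non-normal matrices since 1955, but their global convergence has remained open even for a single matrix. Our main result is that a Jacobi method built from norm-minimizing complex rotations converges linearly to a Schur form from every starting point, for every complex matrix outside a set of real codimension at least two. No closeness to normal or triangular form is required, and no monotone Jacobi method can avoid having an exceptional set. To our knowledge, this is the first global convergence theorem for a unitary Jacobi method on general matrices of arbitrary size. It yields a method for joint triangularization of noisy matrices that needs no special initialization. We also show that the classical row- and column-cyclic method fails on an open set of matrices in every dimension $d\ge4$.

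## 1 Introduction

The common eigenstructure of a set of matrices is often estimated by bringing them close to triangular form, for instance in harmonic retrieval [11] and polynomial system solving [8]. In the model of Colombo and Vlassis [6], one observes real $d\times d$ matrices

$$\hat M_n=M_n+\sigma R_n,\qquad M_n=V\,\mathrm{diag}(\Lambda_{n1},\dots,\Lambda_{nd})\,V^{-1},\qquad \|R_n\|\le1,\tag{1}$$

for $n=1,\dots,N$, and minimizes

$$\frac1N\sum_{n=1}^N\|\mathrm{low}(U^\top\hat M_nU)\|^2\tag{2}$$

over orthogonal $U$. Here $\mathrm{low}$ denotes the strictly lower triangular part. The a posteriori bound of [6] assesses a triangularizer once one has been found. It does not say whether an iterative method will find a good one. The guarantee in [7] assumes that the iteration is initialized with a Schur decomposition computed by other means.

The difficulty is already present for one matrix $A\in\mathbb C^{d\times d}$, where the problem is

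$$\min_{U\in\mathbb U(d)}\mathcal L(U),\qquad\text{where}\quad\mathcal L(U)=\|\mathrm{low}(U^*AU)\|^2.\tag{3}$$

The minimum is zero by Schur's theorem. The question is whether plane rotations, each chosen by a local rule, can reach it.

There are two classical rules. Greenstadt [10], and later Eberlein [9], choose the rotation that annihilates the pivot entry. Lotkin [14] chooses the rotation that minimizes (3) in the pivot plane. The algorithm of Haardt and Nossek [11] applies the second rule to (2) with real rotations. Stewart [17] uses only adjacent planes, where the two rules agree, and takes the larger of the two possible angles.

Special matrices that defeat such methods were found early [3]. Convergence results exist for matrices of order three [13] and for nearly normal problems [4]. Mehl [15] proved local quadratic convergence for suitable pivot orderings, and gives an account of the open global problem. Schur forms can be computed with guarantees by other kinds of algorithms (see, e.g., [1]), but those analyses do not apply to Jacobi iterations.

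**Contributions** Our main result (Theorem 1) is that Stewart's rotations, followed by a single rotation of Lotkin's kind, reduce (3) by a fixed factor from every point, for all matrices outside a set of real codimension at least two. It follows that Lotkin's own method converges almost surely when pivots and ties are chosen at random. Arbitrary matrices are covered after an arbitrarily small random perturbation. The model (1) is covered through a complex linear combination of the observed matrices, a device familiar from [8, 12].

Our second result (Theorem 2) is that the usual cyclic annihilating method has attracting cycles. Its failures therefore fill an open set, and small perturbations do not remove them. Batterson and Smillie [2] found the analogous phenomenon for Rayleigh quotient iteration.

**Notation** We write $\|\cdot\|$ for the Frobenius norm, $\langle X,Y\rangle=\mathrm{tr}(X^*Y)$, and $[X,Y]=XY-YX$. The unitary group is $\mathbb U(d)$, with $d\ge2$. The set $\mathcal S(A)$ of Schur bases of $A$ consists of the unitary $U$ with $\mathrm{low}(U^*AU)=0$. A matrix is *nonderogatory* if it has one Jordan block per eigenvalue. A *rotation in the plane* $(i,j)$, $i>j$, agrees with the identity except in rows and columns $j,i$, where it equals

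$$\begin{pmatrix}\cos\theta&-\bar\omega\sin\theta\\ \omega\sin\theta&\cos\theta\end{pmatrix},\qquad 0\le\theta\le\pi/2,\quad|\omega|=1.$$

## 2 Convergence of Jacobi iterations

Let $B=U^*AU$. A Jacobi step replaces $U$ by $UR$ and $B$ by $R^*BR$, where $R$ is a rotation in some plane $(i,j)$.

We call $R$ *minimizing* if it minimizes $\mathcal L(UR)$ among rotations in that plane. We call it *annihilating* if $(R^*BR)_{ij}=0$. The latter means that $(\cos\theta,\omega\sin\theta)$ is an eigenvector of the $2\times2$ submatrix of $B$ with indices $j,i$. An annihilating rotation is *inner* if $\theta$ is as small as possible, and *outer* if $\theta$ is as large as possible.

A rotation in an adjacent plane $(k+1,k)$ mixes the other strictly lower entries of $B$ unitarily among themselves. Hence, as observed in [17],

$$\mathcal L(UR)=\mathcal L(U)-|B_{k+1,k}|^2+|(R^*BR)_{k+1,k}|^2.\tag{4}$$

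In these planes the inner and outer rotations are thus both minimizing. One iteration $U_t\mapsto U_{t+1}$ of our method has two parts:

- **(a)** For $m=d-1,\dots,1$, and within each $m$ for $k=1,\dots,m$, apply an outer rotation in the plane $(k+1,k)$.
- **(b)** Apply one rotation that minimizes $\mathcal L$ among all rotations in all planes.

Ties may be broken arbitrarily. An iteration takes $O(d^3)$ arithmetic operations and $O(d^2)$ subproblems of fixed size. We need the following nondegeneracy property of $A$.

**Condition 1.** *Whenever $A=Y+K^*$ with $K$ nilpotent and $[Y,K]=0$, the matrix $Y$ is nonderogatory and has exactly $\dim\ker K$ distinct eigenvalues.*

Taking $K=0$ shows that Condition 1 implies that $A$ has simple eigenvalues.

**Theorem 1.** *The matrices that violate Condition 1 form a semialgebraic subset of $\mathbb C^{d\times d}$ of real codimension at least two. If $A$ satisfies Condition 1, there are constants $\rho<1$ and $C$, depending only on $A$, such that for every $U_0\in\mathbb U(d)$ and every $t\ge0$,*

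$$\mathcal L(U_{t+1})\le\rho\,\mathcal L(U_t),\qquad\mathrm{dist}(U_t,\mathcal S(A))\le C\rho^{t/2}.\tag{5}$$

*Proof.* The idea is that (b) makes progress except at critical points of $\mathcal L$. At a critical point with $\mathcal L>0$, two diagonal entries are equal. Part (a) brings them together, and this exposes a nonzero subdiagonal entry.

*Step 1: the exceptional set.* Fix a nilpotent Jordan matrix $J$ with $r$ blocks. Let $\mathcal Z$ be the linear space of matrices commuting with $J$, and let $z$ be its complex dimension. The similarity class of $J$ has dimension $d^2-z$.

Each generalized eigenspace of a matrix $Y\in\mathcal Z$ is $J$-invariant, so it contains a nonzero vector of $\ker J$. Hence $Y$ has at most $r$ distinct eigenvalues.

The matrices in $\mathcal Z$ that are derogatory, or have fewer than $r$ distinct eigenvalues, form an algebraic subset. It is a proper subset, because adding distinct scalars to the blocks of $J$ gives a matrix outside it. (This construction is standard in the theory of commuting matrices; cf. [16].) The subset therefore has dimension at most $z-1$.

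It follows that the pairs $(Y,K)$ that violate Condition 1, with $K$ similar to $J$, form a constructible set of complex dimension at most $(d^2-z)+(z-1)=d^2-1$. Its image under the real linear map $(Y,K)\mapsto Y+K^*$ is semialgebraic, of real dimension at most $2d^2-2$. There are finitely many $J$, which proves the first claim.

*Step 2: the decrease in part (b).* For any unitary $U$, write

$$B=T+E,\qquad E=\mathrm{low}(B),\qquad G(U)=[T^*,E].\tag{6}$$

Then $T$ is upper triangular and $G(U)$ is strictly lower triangular.

A rotation in the plane $(i,j)$ is $e^{\theta Z}$, where $Z=\omega e_ie_j^\top-\bar\omega e_je_i^\top$. Put $\varphi(\theta)=\mathcal L(Ue^{\theta Z})$. The usual gradient computation [5, 7] gives

$$\varphi'(0)=2\,\mathrm{Re}\langle E,[B,Z]\rangle=2\,\mathrm{Re}\langle[T^*,E]+[E^*,E],Z\rangle=2\,\mathrm{Re}(\bar G_{ij}\,\omega),$$

since $[E^*,E]$ is Hermitian and $Z$ is skew-Hermitian.

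Commutation with $Z$ multiplies Frobenius norms by at most two, so $|\varphi''|\le16\|A\|^2$. Take an entry $G_{ij}$ of largest modulus, choose $\omega$ so that $\varphi'(0)=-2|G_{ij}|$, and set $\theta=|G_{ij}|/(8\|A\|^2)$. This lowers $\mathcal L$ by at least $|G_{ij}|^2/(8\|A\|^2)$. The rotation $R$ chosen in (b) therefore satisfies

$$\mathcal L(UR)\le\mathcal L(U)-c\,\|G(U)\|^2,\qquad c=\frac1{4d^2\|A\|^2}.\tag{7}$$

*Step 3: a limiting iteration.* No step increases $\mathcal L$. Suppose the first inequality in (5) fails for every $\rho<1$. Then there are starting points $U^{(n)}$, with $\mathcal L(U^{(n)})>0$, for which one iteration multiplies $\mathcal L$ by a factor tending to one.

Let $W^{(n)}$ be the basis reached after part (a). Passing to a subsequence, we may assume that $U^{(n)}\to U$, that $W^{(n)}\to W$, and that each rotation in part (a) converges. We derive a contradiction first for $\mathcal L(U)=0$ and then for $\mathcal L(U)>0$.

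*Step 4: the case $\mathcal L(U)=0$.* Here $\mathcal L(W)=0$, so $T=W^*AW$ is triangular with distinct diagonal entries.

The map $X\mapsto[T^*,X]$ is injective on strictly lower triangular matrices. Indeed, if $X_{ij}\ne0$ with $i-j$ minimal, then

$$[T^*,X]_{ij}=(\bar T_{ii}-\bar T_{jj})X_{ij}\ne0.$$

By continuity there is $s>0$ such that $\|G(W^{(n)})\|^2\ge s\,\mathcal L(W^{(n)})$ for all large $n$. By (7), the iteration then multiplies $\mathcal L$ by at most $1-cs$. This is a contradiction.

*Step 5: the case $\mathcal L(U)>0$.* The total decrease during the iteration tends to zero. By (7), $G(W)=0$. By (4), each pivot entry in the limiting sequence of rotations is zero before its rotation as well as after it.

At each stage of this limiting sequence, let $Q$ be the current basis, split $Q^*AQ=T+E$ as in (6), and set

$$Y=QTQ^*,\qquad K=QE^*Q^*.$$

Then $A=Y+K^*$, and $K$ is nilpotent and nonzero.

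*The pair $(Y,K)$ is the same at all stages.* Let $R$ be the next rotation. The $2\times2$ pivot block of $E$ is zero, so $R^*ER$ is strictly lower triangular with zero pivot block. The matrix $R^*TR$ is upper triangular except possibly in the pivot entry, and that entry vanishes because $R$ is annihilating. The new splitting is therefore $R^*TR+R^*ER$, which leaves $Y$ and $K$ unchanged.

Since $G(W)=0$, we have $[Y,K]=0$. By Condition 1, $Y$ is nonderogatory, so $K=p(Y)$ for some polynomial $p$. Consequently

$$E^*=p(T)\qquad\text{at every stage.}\tag{8}$$

Condition 1 also says that $Y$ has $r=\dim\ker K$ generalized eigenspaces. Each contains a nonzero vector of $\ker K$, so $K$ has a one-dimensional kernel on each. Since $K\ne0$, we have $r<d$, and some eigenvalue $\lambda$ of $Y$ is multiple.

On the generalized eigenspace of $\lambda$, write $Y=\lambda I+J$, with $J$ a single nilpotent Jordan block of size at least two. Nilpotency of $K$ gives $p(\lambda)=0$. If also $p'(\lambda)=0$, then $K$ would vanish on the two-dimensional space $\ker J^2$. Hence

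$$p'(\lambda)\ne0.\tag{9}$$

*Each limiting rotation exchanges its two diagonal entries.* Its pivot block has the form

$$S=\begin{pmatrix}a&b\\0&a'\end{pmatrix}.$$

If $a\ne a'$, the eigenlines of the approximating blocks converge to the two eigenlines of $S$. The line for $a$ has angle zero and the line for $a'$ has positive angle. The outer rotations therefore select $a'$ in the limit, and the new diagonal is $(a',a)$. If $a=a'$, the new diagonal is again $(a',a)$.

The transpositions in part (a) compose to the reversal of $1,\dots,d$. Hence any two of the initial diagonal entries are exchanged with each other at some stage. In particular, at some stage $a=a'=\lambda$.

At that stage, $S$ represents $Y$ on a quotient of two invariant subspaces. Submodules and quotients of a cyclic $\mathbb C[z]$-module are cyclic, so $S$ is nonderogatory and $b\ne0$. The pivot block of $p(T)$ is $p(S)$, so (8) and (9) give

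$$\overline{E_{k+1,k}}=p(S)_{12}=p'(\lambda)\,b\ne0.$$

This contradicts the vanishing of all pivot entries, and proves the first inequality in (5).

*Step 6: distance to a Schur basis.* Every unitary $U$ is an exact Schur basis of $UTU^*$, which lies at distance $\sqrt{\mathcal L(U)}$ from $A$. Near a matrix with simple eigenvalues, Schur bases are obtained, up to column phases, by orthonormalizing the eigenvectors in some order. These eigenvectors depend smoothly on the matrix. Hence every $A$ with simple eigenvalues satisfies

$$\mathrm{dist}(U,\mathcal S(A))\le C_A\,\|\mathrm{low}(U^*AU)\|\tag{10}$$

when the residual is small. Since $\mathbb U(d)$ is bounded, enlarging $C_A$ makes (10) hold for all $U$. The second inequality in (5) follows. $\square$

The proof uses part (b) only through (7), so the explicit rotation of Step 2 can replace the exact minimization. Moreover, (5) holds from every point. Any further steps that do not increase $\mathcal L$ can therefore be inserted between iterations. This gives convergence of Lotkin's rule itself.

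**Corollary 1.** *Let $A$ satisfy Condition 1. At each step, choose a plane uniformly at random and apply a minimizing rotation. In adjacent planes, choose between the inner and outer rotations by a fair coin. From every starting point, $\mathcal L\to0$ almost surely, and its expectation decreases geometrically.*

*Proof.* Group the steps into blocks of length $\ell=d(d-1)/2+1$. Conditionally on the past, a block carries out (a) and (b) with probability at least $q=(d(d-1))^{-\ell}$. Otherwise it does not increase $\mathcal L$. Each block thus multiplies the expectation by at most $1-q(1-\rho)$. Almost sure convergence follows from monotonicity. $\square$

An arbitrary matrix $A$ can be handled by a random perturbation, in the spirit of [1]. If $\Delta$ has a density on $\mathbb C^{d\times d}$ and $\|\Delta\|\le\varepsilon$, then $A+\Delta$ satisfies Condition 1 almost surely. The iterates computed from $A+\Delta$ then obey $\limsup_t\|\mathrm{low}(U_t^*AU_t)\|\le\varepsilon$. In the model (1), the noise supplies this perturbation.

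**Corollary 2.** *In (1), let $N\ge2$ and $\sigma>0$. Assume that $(R_1,\dots,R_N)$ has a density and that the columns of $\Lambda$ are distinct. For almost every $\beta\in\mathbb C^N$ there is a constant $C$, depending only on $\beta$ and the $M_n$, with the following property. Almost surely, for every starting point, the iterates computed from $A=\sum_n\beta_n\hat M_n$ satisfy*

$$\min_{U_\circ,D}\|U_t-U_\circ D\|\le C\big(\sigma+\rho^{t/2}\|A\|\big)\tag{11}$$

*for some $\rho=\rho(A)<1$. Here $U_\circ$ ranges over the exact orthogonal joint triangularizers of $M_1,\dots,M_N$, and $D$ over diagonal unitary matrices.*

*Proof.* For almost every $\beta$, the vectors $\mathrm{Re}\,\beta$ and $\mathrm{Im}\,\beta$ are linearly independent, and $M_\beta=\sum_n\beta_nM_n$ has simple eigenvalues.

By the first property, the map $(R_n)\mapsto\sum_n\beta_nR_n$ is onto $\mathbb C^{d\times d}$. Hence $A$ has a density, and Theorem 1 applies almost surely. It gives

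$$\|\mathrm{low}(U_t^*M_\beta U_t)\|\le\rho^{t/2}\|A\|+\sigma\sum_n|\beta_n|.$$

By the second property, the Schur bases of $M_\beta$ are obtained by orthonormalizing the columns of $V$ in some order, up to phases. They are thus the matrices $U_\circ D$. Now apply (10) to $M_\beta$. $\square$

The classical method applies inner annihilating rotations in every plane, cyclically by columns, $(2,1),(3,1),\dots,(d,1),(3,2),\dots$, or by rows, $(2,1),(3,1),(3,2),(4,1),\dots$. No analogue of Theorem 1 holds for it.

**Theorem 2.** *For every $d\ge4$ there is a nonempty open subset of $\mathbb C^{d\times d}$ on which the classical method, with either ordering and started at $U=I$, keeps $\mathcal L$ bounded away from zero. This set contains real matrices with real, simple eigenvalues.*

The proof is given in the Appendix.

## 3 Examples

Two exact examples show why Theorem 1 needs an exceptional set, complex rotations, and outer rotations.

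**The exceptional set.** Consider the familiar example of the cyclic shift,

$$A=\begin{pmatrix}0&1&0\\0&0&1\\1&0&0\end{pmatrix}.$$

A rotation through $\theta$ in any of the three planes gives $\mathcal L=1+\sin^4\theta$. No method whose rotations never increase $\mathcal L$ can leave $U=I$. Condition 1 fails here with $Y=J$ and $K=J^2$, where $J$ is the nilpotent Jordan block of size three.

**Complex rotations.** The matrix

$$A=\begin{pmatrix}0&6&20\\0&1&6\\ \frac12&0&0\end{pmatrix}\tag{12}$$

has eigenvalues $-2,-1,4$. Let $Z$ be skew-Hermitian with zero diagonal and $(Z_{21},Z_{32},Z_{31})=(x,y,w)$. Expanding $e^{-Z}Ae^Z$ to second order gives

$$\mathcal L(e^Z)=\tfrac14+|x+6w|^2+|y+6w|^2-\tfrac12|w|^2+\mathrm{Re}(xy-20w^2)+O(\|Z\|^3).$$

The quadratic term is the sum of two real quadratic forms:

$$\tfrac34(x+y+8w)^2+\tfrac14(x-y)^2+\tfrac72w^2\qquad\text{in the real parts,}$$

$$\tfrac14(x+y+24w)^2+\tfrac34(x-y)^2-\tfrac{105}2w^2\qquad\text{in the imaginary parts.}$$

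On the orthogonal group, $I$ is therefore a nondegenerate local minimum of value $1/4$, although the global minimum is zero. Taking every $M_n=A$, we see that the real objective (2) can have spurious local minima for every $N$ and all sufficiently small noise levels. Over the complex numbers the same point is a saddle.

**Outer rotations.** The subdiagonal entries of (12) vanish, and a complex rotation in the plane $(3,1)$ gives $\mathcal L\ge\frac14+\frac{103}2\sin^2\theta$. Lotkin's method with inner rotations thus stays at $I$.

The outer rotation in the plane $(2,1)$ leaves $\mathcal L$ unchanged, but produces the diagonal $(1,0,0)$ and the entry $B_{32}=-1/(2\sqrt{37})$. The next rotation lowers $\mathcal L$ by $1/148$. This is the mechanism of Step 5.

## 4 Conclusions

We have shown that norm-minimizing plane rotations compute the Schur form of almost every complex matrix from every starting point, provided that the ties in adjacent planes are used to reorder the diagonal. In contrast, the classical cyclic method fails on open sets, and the real objective has spurious local minima.

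Our contraction factor comes from compactness, and we do not obtain a running time polynomial in $d$. We have not shown that almost every *real* matrix satisfies Condition 1. Corollary 2 recovers a joint triangularizer up to $O(\sigma)$, but does not assert that it minimizes (2). Finally, Theorem 2 does not cover the northeast directed orderings of [15], whose generic convergence remains open.

## A Proof of Theorem 2

We first construct an attracting cycle for $d=4$ in a scaling limit. We then show that it persists, and embed it in higher dimensions. For $d=4$ the two orderings define the same sweep, because rotations in the disjoint planes $(4,1)$ and $(3,2)$ commute and do not affect each other's pivot blocks.

**The matrices.** Let

$$A_\varepsilon=\begin{pmatrix}0&2&0&3\\0&1&1&3\\0&0&-1&-2\\25\varepsilon^2&0&0&0\end{pmatrix}=D_1A_1D_2,\tag{13}$$

where $D_1=\mathrm{diag}(1,1,1,\varepsilon)$ and $D_2=\mathrm{diag}(\varepsilon,1,1,1)$. The characteristic polynomial is

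$$z^2(z^2-1)-25\varepsilon^2(3z^2+6z-1).$$

For small $\varepsilon>0$, its roots are real and simple: they are $\pm1+O(\varepsilon^2)$ and $\pm5\varepsilon+O(\varepsilon^2)$.

**Coordinates.** The method acts on unitary matrices modulo column phases. We use coordinates $\xi=(a_2,a_3,x,b_2,b_3,y)\in\mathbb C^6$, where $U$ is obtained by orthonormalizing the columns of

$$\begin{pmatrix}1&0&0&0\\ \varepsilon a_2&1&0&0\\ \varepsilon a_3&y&1&0\\ \varepsilon x&\varepsilon b_2&\varepsilon b_3&1\end{pmatrix}.\tag{14}$$

Define the rescaled matrix

$$H=D_1^{-1}(U^*A_\varepsilon U)D_2^{-1}=(D_1^{-1}U^*D_1)\,A_1\,(D_2UD_2^{-1}).$$

At $\varepsilon=0$, the matrix $U$ is block diagonal with block sizes $1,2,1$. Every entry that is divided by $\varepsilon$ thus vanishes at $\varepsilon=0$, and $H$ extends real-analytically there.

At $\varepsilon=0$ and $y=0$, the left factor is $I-e_4(x,b_2,b_3,0)$ and the right factor is $I+(0,a_2,a_3,x)^\top e_1^\top$. Consequently

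$$\begin{aligned}
H_{21}&=a_2+a_3+3x,& H_{31}&=-a_3-2x,\\
H_{42}&=-2x-b_2,& H_{43}&=b_3-b_2,
\end{aligned}\tag{15}$$

$$H_{41}=25-x(2a_2+3x)-b_2(a_2+a_3+3x)+b_3(a_3+2x).\tag{16}$$

**The limiting sweep.** With $\tau=\omega\tan\theta$, the annihilation equation is

$$B_{ij}+\tau(B_{ii}-B_{jj})-\tau^2B_{ji}=0.$$

In every plane other than $(3,2)$, put $\tau=\varepsilon h$. For $k=2,3$, the equation becomes

$$\begin{aligned}
H_{k1}+hH_{kk}&=\varepsilon(hH_{11}+h^2H_{1k})&&\text{in the plane }(k,1),\\
H_{4k}-hH_{kk}&=\varepsilon(h^2H_{k4}-hH_{44})&&\text{in the plane }(4,k),\\
H_{41}+h(H_{44}-H_{11})&=h^2H_{14}&&\text{in the plane }(4,1).
\end{aligned}$$

For small $y$ and $\varepsilon$, the entry $H_{kk}$ is close to $\pm1$. In the first two cases the inner rotation therefore corresponds to the unique bounded root, which is analytic in $(\xi,\varepsilon)$. In the third case it corresponds to the root of smaller modulus, which is analytic wherever the two moduli differ. In the plane $(3,2)$, the pivot block is close to $\left(\begin{smallmatrix}1&1\\0&-1\end{smallmatrix}\right)$, so the inner rotation is analytic as well.

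The new coordinates are read from the LU factorization of $UR$. The entries that must be divided by $\varepsilon$ again vanish at $\varepsilon=0$. Hence the sweep map $\Phi_\varepsilon(\xi)$ extends real-analytically to $\varepsilon=0$ near any point with $y=0$ for which the two roots in the plane $(4,1)$ have different moduli.

At $\varepsilon=0$, the step $(3,2)$ resets $y$ to zero, and the other steps leave $y$ unchanged. On $y=0$, each of the other steps adds $h$ to the coordinate in the corresponding position of (14). By (15) and (16), the sweep $\Phi_0$ on $y=0$ therefore performs the following updates in order:

1. $a_2\leftarrow-a_3-3x$;
2. $a_3\leftarrow-2x$;
3. $x\leftarrow$ the root of $H_{41}=0$ nearest to $x$;
4. $b_2\leftarrow-2x$;
5. $b_3\leftarrow b_2$.

Let $x_t$ be the value of $x$ after sweep $t$. After the initial sweeps, all coordinates are linear functions of $x_t,x_{t-1},x_{t-2}$. The next value $x_{t+1}$ is the root nearest to $x_t$ of

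$$3x^2+(4x_{t-1}-8x_t)\,x+6x_t^2-4x_tx_{t-1}-25=0.\tag{17}$$

**The cycle.** For $(x_{t-1},x_t)=(-1,1)$, equation (17) reads $3(x+1)(x-5)=0$. The roots lie at distances $2$ and $4$ from $x_t$, so $x_{t+1}=-1$. The same holds with all signs reversed. Thus $\Phi_0$ exchanges the points $\pm\xi_*$, where

$$\xi_*=(5,2,1,-2,-2,0).$$

Linearizing (17) along this cycle gives

$$9\delta_{t+1}-12\delta_t+4\delta_{t-1}=0,$$

whose characteristic polynomial has the double root $2/3$. Every solution of the linearized iteration therefore tends to zero, so the derivative of $\Phi_0^2$ at $\xi_*$ has spectral radius less than one.

By the implicit function theorem, $\Phi_\varepsilon$ has an attracting cycle of period two near $\pm\xi_*$ for all small $\varepsilon>0$. This cycle is real, by local uniqueness and symmetry under complex conjugation.

The objective $\mathcal L$ is positive after every rotation of the cycle. Otherwise all later inner rotations would be the identity, whereas $x$ alternates between values near $1$ and $-1$.

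**Higher dimensions.** For $d>4$, take $A_\varepsilon\oplus\mathrm{diag}(\lambda_5,\dots,\lambda_d)$, with the $\lambda_i$ real, distinct and large. The bases $U\oplus I$ form an invariant submanifold, on which the iteration is the one above. The entries $B_{ij}$ with $i>4$ and $j<i$ are local transverse coordinates, because the $\lambda_i$ are distinct and lie outside the spectrum of $A_\varepsilon$.

To first order, an entry with $j>4$ is set to zero by its own rotation and is unaffected by the others. For $i>4$, the row $v=(B_{i1},\dots,B_{i4})$ changes to first order as follows:

- A rotation within the leading block multiplies $v$ by $I+O(\varepsilon)$.
- The rotation $(i,j)$, $j\le4$, maps $v$ to $v-v_je_j^\top+O(\|v\|/\lambda_i)$.
- All other rotations leave $v$ unchanged.

A sweep visits each $j\le4$, so it multiplies $\|v\|$ by $O(\varepsilon+1/\lambda_i)$. For small $\varepsilon$ and large $\lambda_i$, the cycle is therefore attracting in the transverse directions too.

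**Openness.** Fix such a matrix $A$ and a real basis $U_0$ on its cycle. At each pivot of the cycle, the $2\times2$ block has distinct eigenvalues, and its two eigenlines have different angles. Near the cycle, the sweep thus depends smoothly on both the basis and the matrix.

For every complex $A'$ close to $A$, the attracting cycle persists, its basin contains $U_0$, and $\mathcal L$ stays bounded away from zero along the orbit of $U_0$. Running the method on $A'$ from $U_0$ is the same as running it on $U_0^*A'U_0$ from $I$. These matrices form the required open set, which contains the real matrix $U_0^\top AU_0$. $\square$
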